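# Attainable rates in prediction-based estimation of a diffusion coefficient with high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary diffusion on the real line, with smooth coefficients and a diffusion coefficient bounded above and away from zero, is observed at times $i\Delta_n$, $i\le n$, where $\Delta_n\to0$ and $n\Delta_n\to\infty$. Jørgensen and Sørensen obtained the rate $\sqrt{n\Delta_n}$ for prediction-based estimators, whereas the optimal rate for a parameter in the diffusion coefficient is $\sqrt n$. We study how much of this gap can be closed for a scalar parameter.

For every $\epsilon>0$ we construct a finite set of oscillating predictor functions that gives an asymptotically normal estimator with rate at least $\sqrt{n\Delta_n^\epsilon}$. The same functions work in every model where the diffusion coefficient at a given point has non-vanishing derivative in the parameter. In general $\epsilon$ cannot be zero. In an explicit analytic model, any bounded number of predictor functions and lags has Godambe information $o(n)$, in Lebesgue measure on the parameter interval, and fixed polynomial predictors have information $O(n\Delta_n)$. Finally, a bounded number of predictors and lags can attain the Fisher information to first order throughout the parameter interval if and only if the parameter enters the diffusion coefficient through a scale factor.

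**Keywords:** *Diffusion process, efficiency, Godambe information, high-frequency data, lower bound, prediction-based estimating function, rate of convergence.*

## 1 Introduction

Prediction-based estimating functions, introduced by Sørensen (2000, 2011), require only unconditional moments of the observations. In return, they use the data only through a short list of sample moments that is chosen without knowledge of the parameter. This paper is about the cost of that restriction.

We consider a stationary solution of
$$dX_t=a(X_t;\theta)\,dt+b(X_t;\theta)\,dB_t, \tag{1}$$
where $\theta$ belongs to an open interval $\Theta$. The process is observed at the times $i\Delta_n$, $i=0,\dots,n$, and throughout
$$n\to\infty,\qquad \Delta_n\to0,\qquad n\Delta_n\to\infty. \tag{2}$$

For one predictor function with at most one lag, Jørgensen and Sørensen (2021, Theorems 4.2 and 4.5) proved asymptotic normality at the rate $\sqrt{n\Delta_n}$ when $n\Delta_n^3\to0$. In their Section 4.3 they propose to use several predictor functions with optimal weights. For a parameter in $b$ the optimal rate is $\sqrt n$ (Gobet, 2002), so there is room for a large improvement. For smooth, uniformly elliptic models on $\mathbb R$ (Condition 2.2) we prove the following.

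- **Every rate $\sqrt{n\Delta_n^\epsilon}$ can be reached**, provided that $\partial_\theta b(x_*;\theta)\ne0$ for some point $x_*$ and all $\theta$. One lag suffices, and no condition beyond (2) is needed. The predictor functions depend on neither $n$ nor the model (Theorem 4.2).
- **The rate $\sqrt n$ cannot always be reached.** For $a=-x$ and $b^2=4+\sin(\theta x)$, no bounded number of predictors and lags has information of order $n$, except at finitely many $\theta\in(0,1)$. The predictors may be rough and may change with $n$ (Theorem 4.4).
- **Analytic predictors do not help in general.** If they are fixed and their derivatives have polynomial growth, the information is $O(n\Delta_n)$ unless $b^2$ satisfies a polynomial equation with coefficients in a finite-dimensional space determined by the predictors (Theorem 4.5).
- **Efficiency characterizes scale families.** A bounded number of predictors and lags can be efficient on all of $\Theta$ exactly when $b^2(x;\theta)=\beta(\theta)v_0(x)$ (Theorem 4.7).

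The negative results concern the information of Godambe and Heyde (1987), that is, the reciprocal of the smallest sandwich variance over all weights. They are not minimax bounds for arbitrary functions of the sample moments.

Rate optimality and efficiency are well understood for martingale and approximate martingale estimating functions; see Jacobsen (2001, 2002) and Sørensen (2024). There the weights are free functions of both the state and the parameter, so the obstructions found here do not arise. Sørensen (2024) notes that the estimating functions of Jørgensen and Sørensen (2021) fall outside that theory. Small-$\Delta$ expansions of the variance of related moment estimators were given by Aït-Sahalia and Mykland (2008).

Our estimator is related to the kernel estimator of Florens-Zmirou (1993) and its time-symmetric version in Chorowski (2018). The difference is that a fixed set of functions must produce the shrinking window by itself. We center the estimating function by the integration by parts of Stein (1981). The efficiency theorem is an analogue of the classical fact that the Cramér–Rao bound is attained only in exponential families (Wijsman, 1973), and its last step uses a theorem of Ax (1971).

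Section 2 contains notation and assumptions. Section 3 develops variance bounds and a compactness result for arbitrary predictor functions. The main results are stated in Section 4. Proofs are given in Appendix A, and Appendix B collects the facts we need about the transition density.

## 2 Preliminaries

### 2.1 Notation

1. We write $\Delta=\Delta_n$, $\tau=\sqrt\Delta$, $Y_i=X_{i\Delta}$ and $v=b^2$. A dot denotes $\partial_\theta$. The true parameter is $\theta_0$, and $\theta$ is suppressed when it is fixed.
2. The invariant law and its density are both denoted by $\mu_\theta$, and $\|\cdot\|_2$ is the norm of $L^2(\mu_\theta)$. The transition density is $p_\Delta$.
3. $\varphi_u$ is the density of a centered Gaussian variable or vector with independent coordinates of variance $u$.
4. $\mathcal C^k_p$ is the class of $\mathcal C^k$ functions whose derivatives of orders $0,\dots,k$ have polynomial growth. Constants $C>0$ may change from line to line and do not depend on $n$.

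### 2.2 Prediction-based estimating functions

Let $f_1,\dots,f_N$ be predictor functions that do not depend on $\theta$ and belong to $L^4(\mu_\theta)$ for all $\theta$. Let $q_j\le q$ be the numbers of lags, where we may take $q\ge1$. Denote by $\breve\pi_{i-1,j}(\theta)$ the orthogonal projection of $f_j(Y_i)$ on the span of $1,f_j(Y_{i-1}),\dots,f_j(Y_{i-q_j})$. Following Jørgensen and Sørensen (2021), we consider
$$G_n(\theta)=\sum_{i=q}^n\sum_{j=1}^N\pi_{i-1,j}\big[f_j(Y_i)-\breve\pi_{i-1,j}(\theta)\big], \tag{3}$$
where $\pi_{i-1,j}$ lies in the same span. Its coefficients, the *weights*, may depend on $n$ and $\theta$ but not on $i$.

A system of predictors is **bounded** if $N$ and $q$ do not depend on $n$. It is **fixed** if, in addition, the $f_j$ and $q_j$ do not depend on $n$.

For a function $h$ of $q+1$ variables, put $\mathbb Eh=\mathbb E_\theta h(Y_0,\dots,Y_q)$ and
$$S_n(h)=\sum_{i=q}^n\big[h(Y_{i-q},\dots,Y_i)-\mathbb Eh\big]. \tag{4}$$
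Every function (3) equals $S_n(h)$ for some $h$ in
$$\mathcal H_n=\operatorname{span}\{f_j(x_k),\ f_j(x_k)f_j(x_l): j\le N,\ 0\le k,l\le q\}.$$
This space does not depend on $\theta$. For a bounded system, its dimension is at most a constant $K$. There is a partial converse.

**Lemma 2.1.** *Let $\mathcal K$ be a finite-dimensional space of symmetric functions $h(x,y)$, each a finite sum of products of a $\mathcal C^k_p$ function of $x$ and a $\mathcal C^k_p$ function of $y$. There is a fixed system in $\mathcal C^k_p$ with $q=1$, depending only on $\mathcal K$, such that $S_n(h)$ is of the form (3) for every $h\in\mathcal K$.*

Let $\xi_i=\partial_\theta\log p_\Delta(Y_{i-1},Y_i)$, and let $\dot\ell_n=\partial_\theta\log\mu_\theta(Y_0)+\sum_{i=1}^n\xi_i$ be the score. The **Godambe information** of a system is
$$I_n(\theta)=\max_{\text{weights}}\frac{\operatorname{Cov}_\theta(G_n(\theta),\dot\ell_n)^2}{\operatorname{Var}_\theta G_n(\theta)},\qquad 0/0:=0. \tag{5}$$
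For regular estimating functions the covariance is $-\mathbb E_\theta\partial_\theta G_n(\theta)$, so $1/I_n(\theta)$ is the smallest sandwich variance. By Lemma B.1, $I_n(\theta)\le\mathbb E_\theta\dot\ell_n^2=nI(\theta)+o(n)$, where
$$I(\theta)=\tfrac12\mu_\theta\big((\dot v/v)^2\big).$$
The limiting form of $\xi_i$, in terms of the state $x$ and the normalized increment $z$, is
$$s_\theta(x,z)=\frac{\dot v(x)}{2v(x)}\Big(\frac{z^2}{v(x)}-1\Big). \tag{6}$$

### 2.3 Probabilistic notions

Under Condition 2.2 below, $X$ is reversible and its generator has a spectral gap $\lambda>0$. Let $U$ be the potential operator, and write $\bar f=f-\mu(f)$. We use the seminorm given by
$$\|f\|_{-1}^2=\mu(\bar f\,U\bar f)=\int_0^\infty\operatorname{Cov}\big(f(X_0),f(X_t)\big)\,dt\le\lambda^{-1}\|f\|_2^2 .$$
It vanishes only on constants.

For square integrable $h$, put $m_h(x)=\mathbb E(h(Y_0,\dots,Y_q)\mid Y_0=x)$. We denote by $\sigma(h)^2$ the limit of $k^{-1}\operatorname{Var}S_k(h)$ as $k\to\infty$ with $\Delta$ fixed.

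### 2.4 Assumptions

The following condition is in force throughout.

**Condition 2.2.** *The state space is $\mathbb R$, $X_0\sim\mu_\theta$, $a,b\in\mathcal C^\infty(\mathbb R\times\Theta)$ and $b>0$. Locally uniformly in $\theta$:*

- *all partial derivatives of $a$ and $b$ have polynomial growth in $x$;*
- *$b$, $1/b$, $\partial_xa$, $\partial_xb$ and $\partial_x^2b$ are bounded;*
- *$a(x;\theta)\operatorname{sgn}(x)\le-1/C$ for $|x|\ge C$.*

The invariant density is proportional to $v^{-1}\exp(2\int_0^xa/v)$, so its tails decay at least exponentially. Moreover, $\sup_{x>0}\mu([x,\infty))\int_0^x(v\mu)^{-1}<\infty$, and similarly for $x<0$. This is the criterion of Muckenhoupt (1972) for a spectral gap. In particular, these models satisfy the assumptions on $X$ in Jørgensen and Sørensen (2021).

## 3 Limit theory for discretized diffusions

The first lemma separates the fast and slow contributions to the variance.

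**Lemma 3.1.** *For square integrable $h$ and $f$, with constants that do not depend on these functions, the following hold.*

(a) $\operatorname{Var}S_n(h)\le Cn\big(\mathbb Eh^2+\Delta^{-1}\|m_h\|_{-1}^2\big)$.

(b) $\|m_h\|_{-1}\le C\tau\big(\sigma(h)+(\mathbb Eh^2)^{1/2}\big)$.

(c) *If $f$ vanishes outside $[0,1]$ and $\tilde f(x)=\int_0^xf\,d\mu$, then*
$$\|f\|_{-1}\le C\big(|\tilde f(1)|+\|\tilde f\|_{L^2[0,1]}\big)\le C\mu(|f|).$$

Next we use the martingale decomposition of Gordin (1969). The point of the lemma is that its error term is uniform in $h$.

**Lemma 3.2.** *For square integrable $h$ there are square integrable functions $D_h$ and $\eta$ such that, almost everywhere,*
$$h-\mathbb Eh=D_h(x_0,\dots,x_q)+\eta(x_0,\dots,x_{q-1})-\eta(x_1,\dots,x_q), \tag{7}$$
*with $\mathbb E(D_h\mid Y_0,\dots,Y_{q-1})=0$ and $\mathbb ED_h^2=\sigma(h)^2$. Uniformly in $h$,*
$$\operatorname{Cov}(S_n(h),\dot\ell_n)=(n-q+1)\,\mathbb E(D_h\xi_q),\qquad \operatorname{Var}S_n(h)\ge(1-o(1))\,n\sigma(h)^2. \tag{8}$$

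The function $D_h$ depends on $\theta$ through the potential, so a linear relation between functions $h$ does not directly relate the $D_h$ for different $\theta$. We compare them by means of auxiliary stationary sequences. A **test law** $Q$ is the law of $(\zeta+\tau W_j)_{j=0}^q$, where
$$W_j=e_{j+1}+\dots+e_{j+L},\qquad 1\le L\le q.$$
Here $\zeta$ is uniform on a bounded interval $J$. The $e_j$ are i.i.d., independent of $\zeta$, with a bounded, symmetric, compactly supported density. Neither $J$ nor this density depends on $n$.

**Lemma 3.3.** *For each test law and each $\theta$, it holds that $\mathbb E_Qh-\mathbb E_\theta h=\mathbb E_QD_h$ and $|\mathbb E_QD_h|\le C\sigma(h)$, uniformly in $h$ and $n$.*

For $z\in\mathbb R^q$, let $\gamma_\theta(x,z)=\mu_\theta(x)\varphi_{v(x;\theta)}(z)$. The next result is the basis of Theorems 4.4 and 4.7.

**Proposition 3.4.** *Consider a bounded system with $\dim\mathcal H_n\le K$. Let $\Theta'\subset\Theta$ be countable, and suppose that $\liminf I_n(\theta)/n>0$ on $\Theta'$. Then there are functions $\psi_\theta(x,z)$, $\theta\in\Theta'$, with $\int\psi_\theta^2\gamma_\theta\le1$ and the following properties.*

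(a) *For almost all $x$, the function $\Psi_\theta(x,u)=\int\psi_\theta(x,z)\varphi_u(z)\,dz$ is analytic in $u\in(0,2v(x;\theta))$ and vanishes at $u=v(x;\theta)$.*

(b) $\displaystyle\liminf\frac{I_n(\theta)}n\le\Big(\int\psi_\theta(x,z)s_\theta(x,z_q)\gamma_\theta\Big)^2=\mu_\theta\big(\dot v\,\partial_u\Psi_\theta(\cdot,v)\big)^2$.

(c) *For any $\theta_1,\dots,\theta_{K+1}\in\Theta'$ there are $(c_1,\dots,c_{K+1})\neq0$ and $c_0$ such that $\sum_{l\ge1}c_l\Psi_{\theta_l}(x,u)=c_0$ for almost all $x$ and all $0<u<2\min_lv(x;\theta_l)$.*

*The same holds along any subsequence of $n$.*

## 4 Asymptotic theory

### 4.1 Oscillating predictor functions

**Condition 4.1.** *There is a point $x_*$ such that $\partial_\theta v(x_*;\theta)\ne0$ for all $\theta\in\Theta$.*

We translate the state space so that $x_*=0$. Fix integers $r\ge2$ and $M\ge6$. Fix also a smooth function $\chi:\mathbb R\to[0,1]$ that equals one near zero and has support in $(-1,1)$. For $x,y>0$ define
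$$\kappa(x,y)=\chi(x)\chi(y)\,(xy)^{Mr}\sin^{4M}\Big(\int_x^yt^{-r}\,dt\Big), \tag{9}$$
and let $\kappa=0$ elsewhere.

Near $x$, the wavelength of the sine is of order $x^r$. It matches the size $\tau$ of an increment when $x$ is of order
$$\delta=\delta_n=\Delta_n^{1/(2r)}.$$
For smaller $x$ the amplitude is small, and for larger $x$ the sine is small. Thus $\kappa(Y_{i-1},Y_i)$ acts as a window of width $\delta_n$, although $\kappa$ does not depend on $n$.

Let $T_\theta$ be the Taylor polynomial of $v(\cdot;\theta)$ at zero of degree $r-1$, and let $\partial=\frac12(\partial_y-\partial_x)$. Put
$$g_\theta(x,y)=\Delta^{-M-1}\Big[(y-x)^2\kappa-\Delta\,T_\theta\Big(\frac{x+y}2\Big)\,\partial\{(y-x)\kappa\}\Big], \tag{10}$$
$$G_n(\theta)=\sum_{i=1}^n\big[g_\theta(Y_{i-1},Y_i)-\mathbb E_\theta g_\theta(Y_0,Y_1)\big].$$
With $\kappa_0(t,z)=t^{2Mr}\sin^{4M}(zt^{-r})$ for $t>0$, define the positive, finite constant
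$$C_{r,M}=\frac{\int_0^\infty\!\int[z^2\kappa_0-\partial_z(z\kappa_0)]^2\varphi_1(z)\,dz\,dt}{\big(\int_0^\infty\!\int z^2\kappa_0\,\varphi_1(z)\,dz\,dt\big)^2}.$$

**Theorem 4.2.** *Under Conditions 2.2 and 4.1 and the scenario (2), the following assertions hold.*

- *$G_n$ is of the form (3) for a fixed system with $q=1$. The predictor functions belong to $\mathcal C_p^{M-2}\subseteq\mathcal C^4_p$ and depend only on $r$, $M$, $\chi$ and $x_*$.*
- *There is a consistent sequence $\hat\theta_n$ such that, for any compact interval in $\Theta$ with $\theta_0$ in its interior, $\hat\theta_n$ is the only zero of $G_n$ in that interval with probability tending to one.*
- *Under $\mathbb P_{\theta_0}$,*
$$\sqrt{n\Delta_n^{1/(2r)}}\,(\hat\theta_n-\theta_0)\xrightarrow{\ \mathscr D\ }\mathcal N(0,\mathcal V),\qquad\mathcal V=C_{r,M}\,\frac{v(x_*;\theta_0)^{2-1/(2r)}}{\mu_{\theta_0}(x_*)\,\dot v(x_*;\theta_0)^2}. \tag{11}$$
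*Moreover, $\liminf I_n(\theta_0)/(n\delta_n)\ge1/\mathcal V$.*

Since $r$ is arbitrary, the exponent of $\Delta_n$ can be made as small as desired.

### 4.2 A model where the rate $\sqrt n$ is out of reach

Consider
$$dX_t=-X_t\,dt+\sqrt{4+\sin(\theta X_t)}\,dB_t,\qquad\theta\in(0,1). \tag{12}$$
This model satisfies Condition 2.2, and Condition 4.1 with $x_*=1$. Also $I(\theta)>0$ for all $\theta$, so its Fisher information is of order $n$.

**Lemma 4.3.** *Let $\mathcal A$ be a finite-dimensional space of measurable functions on $\mathbb R\times(0,6)$ that are analytic in the second variable. Identify functions that agree for almost all $x$. Then there are only finitely many $\theta\in(0,1)$ for which some non-zero $\Phi\in\mathcal A$ satisfies $\Phi(x,4+\sin\theta x)=0$ for almost all $x$.*

**Theorem 4.4.** *In the model (12), the following hold for every bounded system of predictors.*

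- *$\liminf_nI_n(\theta)/n=0$ for all but finitely many $\theta$.*
- *$I_n/n\to0$ in Lebesgue measure on $(0,1)$.*

By Theorems 4.2 and 4.4, in the model (12) fixed systems achieve information of order $n\Delta_n^\epsilon$ on all of $\Theta$ for every $\epsilon>0$, and none does so for $\epsilon=0$.

### 4.3 Analytic predictor functions

The functions in Section 4.1 are not analytic. The next theorem shows that in general this cannot be avoided.

**Theorem 4.5.** *Consider a fixed system of real-analytic predictor functions, all of whose derivatives have polynomial growth. There is a finite-dimensional space $\mathcal A$, depending only on the system, of polynomials in $u$ with coefficients analytic in $x$, such that the following hold.*

- *$I_n(\theta)=O(n\Delta_n)$ unless some non-zero $\Phi\in\mathcal A$ satisfies $\Phi(x,v(x;\theta))=0$ for all $x$.*
- *If the predictors are polynomials, then $I_n(\theta)=O(n\Delta_n)$ whenever $v(\cdot;\theta)$ is not an algebraic function.*
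- *In the model (12), $I_n(\theta)=O(n\Delta_n)$ for all but finitely many $\theta$, and for all $\theta$ if the predictors are polynomials.*

In these cases no number of lags and no choice of weights improves on the rate of Jørgensen and Sørensen (2021).

**Remark 4.6.** The algebraic exception is real. Suppose that $\Phi(x,u)=\sum_\nu w_\nu(x)u^\nu$ is a polynomial in $u$ with coefficients in $\mathcal C_p^\infty$, that $\Phi(\cdot,v)=0$, and that $\mu(\dot v\,\partial_u\Phi(\cdot,v))\ne0$. Then the fixed system that Lemma 2.1 associates with the terms of
$$h(x,y)=\sum_\nu\frac{w_\nu(x)+w_\nu(y)}2\,\frac{(y-x)^{2\nu}}{(2\nu-1)!!\,\Delta^\nu}$$
has information of order $n$ at this $\theta$.

### 4.4 Efficiency

**Theorem 4.7.** *Under Condition 2.2, the following statements are equivalent.*

- *Some bounded system satisfies $I_n(\theta)/n\to I(\theta)$ for all $\theta$ in a dense subset of $\Theta$.*
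- *Some fixed system with $q=1$ satisfies $I_n(\theta)/n\to I(\theta)$ for all $\theta\in\Theta$.*
- *There are functions $\beta$ and $v_0$ such that $v(x;\theta)=\beta(\theta)v_0(x)$.*

No assumption is made here on how the drift depends on $\theta$.

## Appendix A: Proofs

**Proof of Lemma 2.1.** By symmetrization and polarization, it suffices to treat $h=f(x)f(y)$ with $f$ non-constant. Use each of $f$ and $f^2$ twice as a predictor function, once with no lag and once with one lag.

The one-lag projection of $f(Y_i)$ is $\breve a_0+\breve a_1f(Y_{i-1})$. Here $\breve a_1$ is the correlation of $f(Y_0)$ and $f(Y_1)$, which is positive by the spectral theorem. Hence the two estimating functions with $\pi_{i-1}=1$ span $S_n(f(x))$ and $S_n(f(y))$. The same holds for $f^2$. Finally, the choice $\pi_{i-1}=f(Y_{i-1})$ gives $S_n\big(f(x)f(y)-\breve a_0f(x)-\breve a_1f^2(x)\big)$. ∎

**Proof of Lemma 3.1.** By the spectral theorem, $c(t)=\operatorname{Cov}(f(X_0),f(X_t))$ is non-negative and decreasing. Hence
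$$\Delta^{-1}\|f\|_{-1}^2\le\sum_{j\ge0}c(j\Delta)\le\|f\|_2^2+\Delta^{-1}\|f\|_{-1}^2 .$$
It follows that $\operatorname{Var}S_n(f)\le2n(\|f\|_2^2+\Delta^{-1}\|f\|^2_{-1})$ and $\sigma(f)^2\ge\Delta^{-1}\|f\|_{-1}^2$. The terms of $S_n(h-m_h)$, where $m_h$ is evaluated at the first argument, are uncorrelated at distance $q$ or more. Thus $\operatorname{Var}S_n(h-m_h)\le2qn\,\mathbb Eh^2$. The triangle inequality now gives (a) and (b).

For (c), let $\phi=U\bar f$. Then $\|f\|_{-1}^2=\mu(f\phi)=\frac12\mu(v\phi'^2)\ge\lambda\mu(\phi^2)$. Consequently $|\phi(1)|+\|\phi'\|_{L^2[0,1]}\le C\|f\|_{-1}$. Now use $\mu(f\phi)=\tilde f(1)\phi(1)-\int_0^1\tilde f\phi'$. ∎

**Proof of Lemma 3.2.** Let $h_i$ be the $i$th term of (4), and let $\mathcal G_i=\sigma(Y_0,\dots,Y_i)$. For $i\ge q-1$, put $\eta_i=\sum_{j>i}\mathbb E(h_j\mid\mathcal G_i)$. The series converges in $L^2$ by the spectral gap. By the Markov property, $\eta_i=\eta(Y_{i-q+1},\dots,Y_i)$. The variables $D_i=h_i+\eta_i-\eta_{i-1}$ are martingale differences. This gives (7), the identity $\mathbb ED_h^2=\sigma(h)^2$, and
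$$S_n(h)=\sum_{i=q}^nD_i+\eta_{q-1}-\eta_n .$$

For any bounded function in place of $\eta$, we have $\mathbb E_\theta(\eta_{q-1}-\eta_n)=0$ for all $\theta$. Differentiation, justified by Lemma B.1(b), shows that $\eta_{q-1}-\eta_n$ is uncorrelated with $\dot\ell_n$. This extends to square integrable $\eta$ by approximation. Since $\sum D_i$ and $\dot\ell_n$ are martingales, the first part of (8) follows.

Write $\|\eta\|^2=\mathbb E\eta_n^2$. The variable $\eta_{q-1}$ is uncorrelated with $\sum D_i$, and $|\mathbb E\eta_{q-1}\eta_n|\le e^{-\lambda(n-2q)\Delta}\|\eta\|^2$. Split $\sum D_i$ into its last $k=\lceil\sqrt{n/\Delta}\,\rceil$ terms and the rest. The spectral gap gives
$$\Big|\mathbb E\Big(\eta_n\sum D_i\Big)\Big|\le\big(\sqrt k+\sqrt n\,e^{-\lambda(k-q)\Delta}\big)\sigma(h)\|\eta\|=o(\sqrt n)\,\sigma(h)\|\eta\|,$$
because $k/n\to0$ and $k\Delta\to\infty$. Thus $\operatorname{Var}S_n(h)=(1+o(1))(n\sigma(h)^2+2\|\eta\|^2)$, uniformly in $h$. ∎

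**Proof of Lemma 3.3.** We use the coordinates $x=x_0$ and $z_j=(x_j-x_{j-1})/\tau$. Let $\gamma_{n,\theta}(x,z)$ be the density of $(Y_0,\dots,Y_q)$ in these coordinates. By Lemma B.1(a), it is positive and converges to $\gamma_\theta$ locally uniformly.

Under $Q$ we have $z_j=e_{j+L}-e_j$. This is a surjective linear function of the $e_j$, so $z$ has a bounded, compactly supported density $\varrho$. The density of $(x,z)$ under $Q$ is
$$\varrho_n(x,z)=\varrho(z)\,\mathbb P(x-\tau W_0\in J\mid z)/|J| .$$
It is uniformly bounded, is supported in a fixed compact set, and converges almost everywhere to $\varrho(z)1_J(x)/|J|$.

Since the test sequence is stationary, the two $\eta$-terms in (7) have the same finite expectation under $Q$. This proves the identity. The inequality follows from the Cauchy–Schwarz inequality, because $\int\varrho_n^2/\gamma_{n,\theta}\le C$. ∎

**Proof of Proposition 3.4.** For $\theta\in\Theta'$, choose $h_{n,\theta}\in\mathcal H_n$ attaining (5). By (8), for large $n$ we can normalize so that $\sigma(h_{n,\theta})=1$ under $\theta$. Let $\psi_{n,\theta}(x,z)$ be the corresponding function $D_h$, written in the coordinates of the previous proof. By (8) and Lemma B.1(c),
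$$I_n(\theta)/n\le\Big(\int\psi_{n,\theta}(x,z)\,s_\theta(x,z_q)\,\gamma_{n,\theta}\Big)^2+o(1).$$

The functions $\psi_{n,\theta}\sqrt{\gamma_{n,\theta}}$ are unit vectors in $L^2(dx\,dz)$. Along a diagonal subsequence they converge weakly for every $\theta\in\Theta'$. Write the limits as $\psi_\theta\sqrt{\gamma_\theta}$. Then $\int\psi_\theta^2\gamma_\theta\le1$, and
$$\int\psi_{n,\theta}\phi_n\gamma_{n,\theta}\to\int\psi_\theta\phi\gamma_\theta\quad\text{whenever }\phi_n\sqrt{\gamma_{n,\theta}}\to\phi\sqrt{\gamma_\theta}\text{ in }L^2. \tag{13}$$

By Scheffé's lemma, (13) applies to any bounded function $\phi_n=\phi$ of $(x,z_1,\dots,z_{q-1})$. Hence
$$\int\psi_\theta(x,z)\varphi_{v(x;\theta)}(z_q)\,dz_q=0\quad\text{almost everywhere}. \tag{14}$$
For $u<2v$ we have $\int\varphi_u^2/\varphi_v<\infty$. So for almost all $x$ the integral defining $\Psi_\theta(x,u)$ converges absolutely on $(0,2v(x;\theta))$. Up to a power of $u$ it is a Laplace transform in $1/(2u)$, and it is therefore analytic. Together with (14), this proves (a).

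The fourth moments of $s_\theta(x,z_q)$ under $\gamma_{n,\theta}$ are bounded, so (13) also applies to this function. This gives the inequality in (b). For the equality, use $\partial_u\varphi_u=(2u)^{-1}\sum_j(z_j^2/u-1)\varphi_u$. At $u=v$, the terms with $j<q$ do not contribute, by (14).

To prove (c), choose unit vectors $(c_{n,l})_l$ with $\sum_lc_{n,l}h_{n,\theta_l}=0$. Pass to a further subsequence along which they converge to $(c_l)_l$. By Lemma 3.3, for every test law,
$$\sum_lc_{n,l}\int\psi_{n,\theta_l}\varrho_n=-\sum_lc_{n,l}\,\mathbb E_{\theta_l}h_{n,\theta_l}.$$
The right side does not depend on the test law. The left side converges by (13), applied with $\phi_n=\varrho_n/\gamma_{n,\theta_l}$. Thus, for some $c_0$ and all test laws,
$$\frac1{|J|}\int_J\sum_lc_l\int\psi_{\theta_l}(x,z)\varrho(z)\,dz\,dx=c_0 .$$
Since $J$ is arbitrary, the integrand of the $x$-integral equals $c_0$ for almost all $x$.

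Now take $L=q$, so that $z_1,\dots,z_q$ are independent. Let $e_j$ be $\mathcal N(0,u/2)$ conditioned on $|e_j|\le k$, with $u$ rational and $k\in\mathbb N$. Then $\varrho\le C_u\varphi_u$, and $\varrho\to\varphi_u$ as $k\to\infty$. Dominated convergence and continuity in $u$ give (c). ∎

**Proof of Theorem 4.2.**

*Step 1: the predictor functions.* Expanding the power of the sine shows that $\kappa$ is a linear combination of products $f(x)f(y)$. Here $f(x)$ vanishes for $x\le0$, and for $x>0$ it equals $\chi(x)x^{Mr}$ times a sine or cosine of a multiple of $x^{1-r}$. The $k$th derivative of $f$ is $O(x^{(M-k)r})$ at zero, so $f\in\mathcal C^{M-1}_p$.

Each $g_\theta$ lies in the span of the symmetric functions $(y-x)^2\kappa$ and $(x+y)^j\partial\{(y-x)\kappa\}$, $j<r$. Lemma 2.1 therefore gives the first assertion.

*Step 2: rescaling.* Put
$$w=\frac{x+y}2=\delta t,\qquad y-x=\tau z,\qquad\varepsilon=\tau/\delta=\delta^{r-1}\to0 .$$
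Write $\kappa_\Delta(t,z)=\Delta^{-M}\kappa(x,y)$. Then
$$g_\theta=z^2\kappa_\Delta-T_\theta(w)\,\partial_z(z\kappa_\Delta).$$
With $x'=t-\varepsilon z/2$ and $y'=t+\varepsilon z/2$, we have, for $x',y'>0$,
$$\kappa_\Delta=\chi(\delta x')\chi(\delta y')(x'y')^{Mr}\sin^{4M}\vartheta,\qquad\vartheta=\frac1\varepsilon\int_{x'}^{y'}u^{-r}du,\qquad\partial_z\vartheta=\frac{x'^{-r}+y'^{-r}}2 .$$
Hence $\kappa_\Delta\to\kappa_0$ and $\partial_z\kappa_\Delta\to\partial_z\kappa_0$ pointwise, where $\kappa_0=0$ for $t\le0$. We claim that
$$|\kappa_\Delta|+|\partial_z\kappa_\Delta|\le C(1+|z|)^C(1+|t|)^{-2Mr}. \tag{15}$$
The left side vanishes unless $0<x',y'<2t$. If $0<t\le1+|z|$, it is at most $C(1+t)^{2Mr}$, which gives (15). If $t>1+|z|$, then $x',y'\in[t/2,2t]$, so $|\vartheta|\le C|z|t^{-r}$ and $\partial_z\vartheta\le Ct^{-r}$. Then (15) follows from $|\sin\vartheta|\le|\vartheta|$.

Let $\pi(w,z)=\tau\mu(x)p_\Delta(x,y)$ be the density of $(w,z)$ for the pair $(Y_0,Y_1)$. By reversibility it is even in $z$. By Lemma B.1(a), for $x,y\in[0,1]$ and locally uniformly in $\theta$,
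$$\pi+|\dot\pi|\le Ce^{-z^2/C},\qquad\Big|\partial_\theta^j\Big(\partial_z\log\pi+\frac z{v(w)}\Big)\Big|\le C\tau(1+z^2),\quad j=0,1. \tag{16}$$
Moreover, $\pi(\delta t,z)\to\mu(0)\varphi_{v(0)}(z)$.

*Step 3: a law of large numbers.* Suppose that $h=h_\Delta$ vanishes outside $[0,1]^2$, that $|h|\le C(1+|z|)^C(1+|t|)^{-2}$, and that $h\to h_0(t,z)$ pointwise. Then $\mathbb E|h|^k=O(\delta)$ for every $k\ge1$. By dominated convergence,
$$\delta^{-1}\mathbb Eh\to\langle h_0\rangle:=\mu(0)\iint h_0(t,z)\varphi_{v(0)}(z)\,dz\,dt .$$
By Lemma 3.1(c), $\|m_h\|_{-1}=O(\delta)$. By Lemma 3.1(a), the variances of $S_n(h)$ and $S_n(m_h)$ are then $O(n\delta+n\delta^2/\Delta)=o(n^2\delta^2)$. Hence, in probability,
$$\frac1{n\delta}\sum_{i=1}^nh(Y_{i-1},Y_i)\to\langle h_0\rangle,\qquad\frac1{n\delta}\sum_{i=1}^nm_h(Y_{i-1})\to\langle h_0\rangle. \tag{17}$$

*Step 4: centering and consistency.* Let $\Gamma(w,z)=g_\theta\,\pi$, with both factors taken at the same $\theta$, and let $\bar\Gamma(w)=\int\Gamma(w,z)\,dz$. Integration by parts in $z$ gives
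$$\bar\Gamma(w)=\int z\kappa_\Delta\big[z+T_\theta(w)\,\partial_z\log\pi\big]\pi\,dz .$$
The function $1-T_\theta(w)/v(w;\theta)$ and its $\theta$-derivative are $O(w^r)$, and $w^r=\tau t^r$. By (15) and (16),
$$|\bar\Gamma(w)|+|\partial_\theta\bar\Gamma(w)|\le C\tau(1+|t|)^{-2}. \tag{18}$$
Thus $\mathbb E_\theta g_\theta$ and its derivative are $O(\tau\delta)$, locally uniformly in $\theta$.

From now on we work under $\theta_0$. Put $v_*=v(0;\theta_0)$ and
$$c_*=\langle\partial_z(z\kappa_0)\rangle=v_*^{-1}\langle z^2\kappa_0\rangle>0 .$$
Apply (17) to $z^2\kappa_\Delta$ and to $w^j\partial_z(z\kappa_\Delta)$, $j<r$. The limit is zero for $j\ge1$. We obtain
$$\frac{G_n(\theta)}{n\delta}\to c_*\big[v_*-v(0;\theta)\big],\qquad\frac{\partial_\theta G_n(\theta)}{n\delta}\to-c_*\dot v(0;\theta), \tag{19}$$
in probability and locally uniformly in $\theta$. By Condition 4.1, the second assertion of the theorem follows.

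*Step 5: the compensator is negligible.* Let $g=g_{\theta_0}$ and $m=m_g$. The pointwise limit of $g$ is $g_0=z^2\kappa_0-v_*\partial_z(z\kappa_0)$. Define
$$\omega(z)=\delta^{-1/2}\sup_{|y|\le\tau|z|}\big\|\Gamma(\cdot+y,z)-\Gamma(\cdot,z)\big\|_{L^2(dw)} .$$
For each $z$, the function $t\mapsto\Gamma(\delta t,z)$ converges in $L^2(dt)$, and its norm is at most $Ce^{-z^2/C}$. In the variable $t$, the translations have size at most $\varepsilon|z|\to0$. Continuity of translation and dominated convergence give
$$\int(1+|z|)\,\omega(z)\,dz\to0 .$$

We have $\mu(x)m(x)=\int\Gamma(x+\tau z/2,z)\,dz$. Therefore
$$\|\mu m-\bar\Gamma\|_{L^2(dx)}\le\sqrt\delta\int\omega(z)\,dz=o(\sqrt\delta).$$
Since $m$ vanishes outside $[0,1]$, (18) gives $\|m\|_2^2=o(\delta)$.

Next, $\Gamma$ is even in $z$, so $\int z\,\Gamma(x,z)\,dz=0$. With $\tilde m$ as in Lemma 3.1(c), it follows that
$$\tilde m(x)-\int_0^x\bar\Gamma=\int\!\!\int_0^{\tau z/2}\big[\Gamma(x+y,z)-\Gamma(x,z)\big]\,dy\,dz .$$
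The $L^2(dx)$-norm of the right side is at most $\tau\sqrt\delta\int|z|\omega(z)\,dz=o(\tau\sqrt\delta)$. By (18), $\sup_x|\int_0^x\bar\Gamma|=O(\tau\delta)$ and $\tilde m(1)=\mathbb Eg=O(\tau\delta)$. Lemma 3.1(c) now gives $\|m\|_{-1}^2=o(\Delta\delta)$, and Lemma 3.1(a) gives $\operatorname{Var}S_n(m)=o(n\delta)$.

*Step 6: asymptotic normality.* By Step 5, $G_n(\theta_0)$ differs from the martingale $\sum_i[g(Y_{i-1},Y_i)-m(Y_{i-1})]$ by $o(\sqrt{n\delta})$ in $L^2$. The sum of the conditional variances, divided by $n\delta$, converges to $\langle g_0^2\rangle$. This follows from (17) for $h=g^2$ and from $\|m\|_2^2=o(\delta)$. Lyapunov's condition holds because $n\,\mathbb Eg^4/(n\delta)^2=O(1/(n\delta))\to0$.

By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), $(n\delta)^{-1/2}G_n(\theta_0)$ converges in law to $\mathcal N(0,\langle g_0^2\rangle)$. The mean value theorem and (19) give (11) with
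$$\mathcal V=\frac{\langle g_0^2\rangle}{c_*^2\,\dot v(0;\theta_0)^2}.$$
The substitution $z=v_*^{1/2}z'$, $t=v_*^{1/(2r)}t'$ gives the stated form of $\mathcal V$.

Finally, the same calculations show that $\operatorname{Var}G_n(\theta_0)\sim n\delta\langle g_0^2\rangle$ and $\mathbb E\,\partial_\theta G_n(\theta_0)\sim-n\delta c_*\dot v(0;\theta_0)$. This proves the bound on $I_n(\theta_0)$. ∎

**Proof of Lemma 4.3.** Let $\Phi_1,\dots,\Phi_k$ be a basis of $\mathcal A$. Suppose that there is a countably infinite set of values of $\theta$ with the stated property. For almost all $(x_1,\dots,x_k)$, the function
$$\theta\mapsto\det\big[\Phi_j(x_i,4+\sin\theta x_i)\big]_{i,j}$$
vanishes on that set. This function is analytic on all of $\mathbb R$ and the set is bounded, so the function vanishes identically.

For almost all $(x_1,\dots,x_k)$ the coordinates are linearly independent over $\mathbb Q$. By Kronecker's theorem, the curve $\theta\mapsto(4+\sin\theta x_i)_{i\le k}$, $\theta\in\mathbb R$, is then dense in $[3,5]^k$. Hence $\det[\Phi_j(x_i,u_i)]=0$ almost everywhere on $(\mathbb R\times[3,5])^k$.

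On the other hand, by analyticity in $u$, the $\Phi_j$ are linearly independent modulo null sets on $\mathbb R\times[3,5]$. For such functions the determinant is non-zero on a set of positive measure. This is seen by induction on $k$, expanding along the last row. We have reached a contradiction. ∎

**Proof of Theorem 4.4.** Suppose that $\liminf I_n(\theta)/n>0$ on a countably infinite set $\Theta'$, and apply Proposition 3.4. Since $v\ge3$, all the $\Psi_\theta$ are defined and analytic for $u\in(0,6)$. By (c) they span a space of dimension at most $K+1$. By (b) each of them is non-zero, and by (a) $\Psi_\theta(x,4+\sin\theta x)=0$ almost everywhere. This contradicts Lemma 4.3. The argument applies equally along any subsequence of $n$.

The function $I_n$ is measurable, being a supremum over rational weights. Suppose that, for some $\epsilon>0$, the sets $\Theta_n=\{I_n\ge\epsilon n\}$ have measure at least $\epsilon$ for infinitely many $n$. Along any infinite set of such $n$, the set $\limsup\Theta_n$ has measure at least $\epsilon$.

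We can therefore choose, successively, distinct points $\theta_l$ and decreasing infinite sets $N_l\subset\mathbb N$ with $\theta_l\in\Theta_n$ for all $n\in N_l$. Along a diagonal subsequence, $\liminf I_n(\theta_l)/n\ge\epsilon$ for all $l$. This contradicts the first part. ∎

**Proof of Theorem 4.5.** By Lemma B.1(b) and (8) with $n=q$, we have $\mathbb E(D_h\xi_q)=\partial_\theta\mathbb E_\theta h$. By (8), the first assertion therefore follows once we prove
$$|\partial_\theta\mathbb E_\theta h|\le C\tau\,\sigma(h) \tag{20}$$
for all $h\in\mathcal H_n$ and small $\Delta$.

*Step 1: a normal form.* Neither side of (20) changes if we add a constant to $h$ or shift the arguments of one of its terms. Since $2f(x)f(y)=f^2(x)+f^2(y)-(f(y)-f(x))^2$, we may take
$$h=h_0(x_0)+\sum_{k=1}^qh_k(x_0,x_k).$$
Here $h_0$ lies in the span of the $f_j$ and $f_j^2$, and each $h_k$ lies in the span $\mathcal K$ of the functions $(f_j(y)-f_j(x))^2$.

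By analyticity, a non-zero element of $\mathcal K$ vanishes to finite order on the diagonal. By symmetry, this order is even. Choose a basis of $\mathcal K$ adapted to the order of vanishing. Its elements have the form
$$w(x)(y-x)^{2\nu}+O\big(|y-x|^{2\nu+1}\big),\qquad\nu\ge1,$$
with polynomially growing constants in the remainder. The functions $w$ belonging to the same $\nu$ are linearly independent. For $h_0$, choose a basis modulo constants, and assign $k=\nu=0$ to its elements. We can then write
$$h=\sum_\alpha c_\alpha\Delta^{-\nu_\alpha}h_\alpha(x_0,x_{k_\alpha}),$$
where $h_\alpha$ is a basis element with leading coefficient $w_\alpha$. With $0^0=(-1)!!=1$, put
$$\Phi_c(x,u)=\sum_\alpha c_\alpha w_\alpha(x)\,(2\nu_\alpha-1)!!\,(k_\alpha u)^{\nu_\alpha}.$$
Let $\mathcal A$ be the span of the functions $\Phi_c$ and the constants.

*Step 2: expansions.* For $k\ge1$ and $Z=B_{k\Delta}/\sqrt{k\Delta}$, a basis element satisfies
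$$\Delta^{-\nu}h_\alpha(Y_0,Y_k)=w_\alpha(Y_0)(kv(Y_0))^\nu Z^{2\nu}+O(\tau)\quad\text{in }L^2 .$$
By Lemma B.1(c), the score of $(Y_0,Y_k)$ is $\partial_\theta\log\mu(Y_0)+(\dot v/2v)(Y_0)(Z^2-1)+O(\tau)$. Using $\mathbb EZ^{2\nu}(Z^2-1)=2\nu\,\mathbb EZ^{2\nu}$, we get
$$\mathbb Eh^2\le C|c|^2,\qquad\|m_h-\Phi_c(\cdot,v)\|_2\le C\tau|c|,\qquad|\partial_\theta\mathbb E_\theta h-d(c)|\le C\tau|c|, \tag{21}$$
where $d(c)=\partial_\theta\big\{\mu_\theta\big(\Phi_c(\cdot,v(\cdot;\theta))\big)\big\}$.

*Step 3: the bound $|c|\le C\sigma(h)$.* For a test law, $\mathbb E_Qh=\Lambda_Q(c)+O(\tau|c|)$, where
$$\Lambda_Q(c)=\sum_\alpha c_\alpha\,\mathbb Ew_\alpha(\zeta)\,\mathbb E(W_{k_\alpha}-W_0)^{2\nu_\alpha}.$$
Suppose that $\Lambda_Q(c)$ is the same for all test laws. We show that $c=0$. Scaling the $e_j$ separates the different values of $\nu$. Varying $J$ then shows that the part with $\nu=0$ is a constant function, so its coefficients vanish.

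For $\nu\ge1$, let $w_{\nu,k}$ be the sum of the $c_\alpha w_\alpha$ with $\nu_\alpha=\nu$ and $k_\alpha=k$. Varying $J$ and $L$ gives
$$\sum_{k=1}^qa_{\min(k,L)}\,w_{\nu,k}=0,\quad L=1,\dots,q,\qquad\text{where }a_j=\mathbb E(e_1+\dots+e_{2j})^{2\nu}.$$
The matrix $(a_{\min(k,L)})$ has determinant $a_1\prod_{j<q}(a_{j+1}-a_j)>0$. Hence all $w_{\nu,k}$ vanish, and $c=0$.

Since $c$ ranges over a finite-dimensional space, there are finitely many pairs of test laws such that $|c|\le C\max|\Lambda_Q(c)-\Lambda_{Q'}(c)|$. By Lemma 3.3, $|c|\le C\sigma(h)+C\tau|c|$. This proves the bound for small $\Delta$.

*Step 4: conclusion.* Lemma 3.1(b), (21) and Step 3 give
$$\|\Phi_c(\cdot,v)\|_{-1}\le C\tau\sigma(h).$$
Suppose that no non-zero element of $\mathcal A$ vanishes on the graph of $v(\cdot;\theta)$. If $\|\Phi_c(\cdot,v)\|_{-1}=0$, then $\Phi_c(\cdot,v)$ is constant. Hence $\Phi_c$ itself is constant, and $d(c)=0$. So the linear functional $d$ vanishes on the kernel of this seminorm, and therefore $|d(c)|\le C\|\Phi_c(\cdot,v)\|_{-1}$. Together with (21) and Step 3, this proves (20).

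For polynomial predictors, the $w_\alpha$ are polynomials, which gives the second assertion. The third follows from Lemma 4.3 and the fact that $4+\sin\theta x$ is not algebraic. ∎

**Proof of Remark 4.6.** The expansions leading to (21) give $\mathbb Eh^2=O(1)$, $\|m_h\|_2=O(\tau)$ and $\partial_\theta\mathbb E_\theta h\to\mu(\dot v\,\partial_u\Phi(\cdot,v))$. By Lemma 3.1(a), $\operatorname{Var}S_n(h)=O(n)$. ∎

**Proof of Theorem 4.7.** The second statement clearly implies the first.

*The first statement implies the third.* Take a countable dense set on which $I_n/n\to I$. Apply Proposition 3.4 to those of its points where $I(\theta)>0$. At the other points, $\dot v(\cdot;\theta)=0$. Since $\int s_\theta^2\gamma_\theta=I(\theta)$, part (b) gives equality in the Cauchy–Schwarz inequality. Hence $\psi_\theta=\pm s_\theta(x,z_q)/\sqrt{I(\theta)}$, and $\Psi_\theta(x,u)$ is a non-zero multiple of
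$$\frac{\dot v(x;\theta)}{v(x;\theta)^2}\,u-\frac{\dot v(x;\theta)}{v(x;\theta)} .$$

Compare the coefficients of $u$ and $1$ in (c). It follows that the functions $\partial_\theta(1/v)(\cdot;\theta)$ and $\partial_\theta\log v(\cdot;\theta)$ lie in a finite-dimensional space. By continuity this holds for all $\theta\in\Theta$. Integration in $\theta$ shows that both $1/v(x;\theta)$ and $\log v(x;\theta)$ are finite sums of products of a function of $x$ and a function of $\theta$.

Fix $\theta_1\in\Theta$. Let $y_x$ be the formal Taylor series at $t=0$ of $\log\{v(x;\theta_1)/v(x;\theta_1+t)\}$. All the series $y_x$ and $e^{y_x}$, $x\in\mathbb R$, lie in one finite-dimensional real vector space. They therefore generate a field of finite transcendence degree over $\mathbb C$.

Ax (1971) proved that if $y_1,\dots,y_k\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k$ over $\mathbb C$. Hence the $y_x$ span a finite-dimensional vector space over $\mathbb Q$, which is a countable set.

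In particular, the linear coefficient $-\partial_\theta\log v(x;\theta_1)$ takes countably many values as $x$ varies. Being continuous in $x$, it is constant. Since $\theta_1$ is arbitrary, $v(x;\theta)=\beta(\theta)v_0(x)$.

*The third statement implies the second.* We may take $\beta,v_0>0$. Let $f(x)=\int_0^xv_0^{-1/2}$ and $h=(f(y)-f(x))^2/\Delta$. By Lemma 2.1, $S_n(h)$ is of the form (3) for a fixed system.

The process $f(X)$ has constant diffusion coefficient $\sqrt\beta$. Put $Z_i=(B_{i\Delta}-B_{(i-1)\Delta})/\tau$. In $L^2$ we have $h(Y_{i-1},Y_i)=\beta Z_i^2+O(\tau)$, and by Itô's formula $m_h=\beta+O(\Delta)$. Lemma 3.1(a), applied to $m_h-\beta$, and Lemma B.1 give
$$S_n(h)=\beta\sum_{i=1}^n(Z_i^2-1)+o(\sqrt n),\qquad\dot\ell_n=\frac{\dot\beta}{2\beta}\sum_{i=1}^n(Z_i^2-1)+o(\sqrt n)$$
in $L^2$. Hence $I_n(\theta)/n\to\dot\beta^2/(2\beta^2)=I(\theta)$. ∎

## Appendix B: Expansions of the transition density

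We use the representation of Dacunha-Castelle and Florens-Zmirou (1986). We also use the standard estimate $(X_\Delta-X_0)/\tau=b(X_0)B_\Delta/\tau+O(\tau)$, which holds in every $L^k$, $k<\infty$. Put
$$F(x)=\int_0^x\frac1b,\qquad F_1(x)=\int_0^x\frac av-\frac12\log b(x).$$

**Lemma B.1.** *Under Condition 2.2, the following hold for $0<\Delta\le1$.*

(a) *The transition density is*
$$p_\Delta(x,y)=\frac1{b(y)\sqrt{2\pi\Delta}}\exp\Big(-\frac{(F(y)-F(x))^2}{2\Delta}+F_1(y)-F_1(x)+R_\Delta(x,y)\Big).$$
*On compact sets of $(x,y,\theta)$, $R_\Delta$ and its derivatives of order at most two are $O(\Delta)$.*

(b) *The $\xi_i$ are martingale differences. For every measurable $h$ of polynomial growth, $\partial_\theta\mathbb E_\theta h(Y_0,\dots,Y_n)=\mathbb E_\theta(h\,\dot\ell_n)$.*

(c) *In $L^2$, $\xi_1=s_\theta\big(Y_0,(Y_1-Y_0)/\tau\big)+O(\tau)$.*

**Proof.** The process $F(X)$ has unit diffusion coefficient and drift $\tilde a=(a/b-\partial_xb/2)\circ F^{-1}$. Condition 2.2 implies that $\tilde a$ has linear growth and that $|\tilde a'|\le C(1+|\tilde a|)$. Hence $V=(\tilde a^2+\tilde a')/2$ is bounded below. All its derivatives, including those in $\theta$, have polynomial growth. Girsanov's theorem gives the formula in (a), with
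$$e^{R_\Delta(x,y)}=\mathbb E\exp\Big(-\Delta\int_0^1V\big((1-t)F(x)+tF(y)+\tau B^\circ_t\big)\,dt\Big),$$
where $B^\circ$ is a standard Brownian bridge. Differentiation under the expectation gives the bounds in (a).

Since $e^{2F_1}$ is proportional to $b\mu$, we have for fixed $\Delta$ that
$$p_\Delta(x,y)\le C\big(\mu(y)/\mu(x)\big)^{1/2}e^{-(y-x)^2/C}.$$
The same bound, multiplied by a polynomial, holds for $|\partial_\theta p_\Delta|$. Also $\mu(x)\le Ce^{-|x|/C}$, and $\partial_\theta\log\mu$ has polynomial growth. All these bounds are locally uniform in $\theta$. They justify differentiation under the integral sign, which proves (b).

For (c), differentiate the formula in (a). At $(x,y)=(Y_0,Y_1)$,
$$\xi_1=-\frac{\dot b(y)}{b(y)}-\frac{(F(y)-F(x))(\dot F(y)-\dot F(x))}\Delta+\dot F_1(y)-\dot F_1(x)+\dot R_\Delta(x,y).$$
Since $\partial_x\dot F=-\dot b/b^2$, Taylor's formula shows that the terms other than $\dot R_\Delta$ add up to $s_\theta+O(\tau)$ in $L^2$.

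After normalization, the exponential weight above turns the law of the Brownian bridge into that of the bridge of $F(X)$. Therefore $\dot R_\Delta(Y_0,Y_1)$ is the conditional expectation, given $(Y_0,Y_1)$, of
$$-\Delta\int_0^1\Big[\dot V(F(X_{t\Delta}))+V'(F(X_{t\Delta}))\big((1-t)\dot F(Y_0)+t\dot F(Y_1)\big)\Big]dt .$$
By Jensen's inequality and stationarity, this conditional expectation is $O(\Delta)$ in $L^2$. ∎
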